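# The Fourier Head Scaling Law: A Short Proof from an Exact Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier head of Gillman et al. (2025) is a classification layer that samples a trigonometric density with $N$ frequencies at $m$ bin centers. Its scaling law says that raising $N$ enlarges the class of available densities, and that the smoothness score of a truncated target equals $C_1-C_2/N^{2t-1}+O(1/N^{2t})$ when the target's Fourier coefficients decay like $1/k^t$. The original argument passes to a continuous convolution, using Euler–Maclaurin summation and mollifiers. We show that this step is unnecessary. Sampled Fourier modes are orthogonal eigenvectors of the discrete convolution, so the score has an exact formula, and the law follows from the integral test. The proof also gives explicit constants and monotonicity in $N$. As in the original argument, $m$ is fixed. We show separately that no version with an error bound uniform in $m$ is true.

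## 1 Introduction

When the tokens of a sequence model stand for numbers, neighboring tokens should usually receive similar probabilities. The Fourier head (Gillman et al., 2025) builds this preference into the output layer by allowing only $N$ frequencies. The main theorem of that paper, its Theorem 3.3, describes what is gained and lost as $N$ grows. The loss is measured by a score that compares a vector with Gaussian blurs of itself.

The blur acts on $m$ points arranged in a cycle. Much of the original proof is spent replacing it by an integral operator and estimating the resulting error. Can the score be computed on the $m$ points directly?

It can. **The discrete blur multiplies each sampled frequency by a scalar, and for $N<m/2$ the sampled frequencies are orthogonal.** Each new frequency therefore adds one nonnegative term under a square root, and only the tail of a series remains to be estimated.

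**Contribution #1:** We prove the scaling law from two short lemmata, an exact formula and an integral comparison.

**Contribution #2:** We show that the score is monotone in $N$, which an expansion with an error term does not imply. We also identify $C_1$ and $C_2$ as the coefficients of an expansion valid for all $N\ge1$.

**Contribution #3:** We show by example that the error constant must depend on $m$. This is not used in the proof of the law.

## 2 Fourier Head

A Fourier head with $N$ frequencies applies a learned linear layer to $x\in\mathbb R^n$ and reads the result as a vector $u=(u_0,\dots,u_N)\in\mathbb C^{N+1}$. For $u\neq0$ it forms the density

$$
p_u(z)=\frac12+\Re\sum_{k=1}^N\frac{c_k}{c_0}e^{i\pi kz},\qquad c_k=\sum_{\ell=0}^{N-k}u_\ell\overline{u_{\ell+k}},\qquad z\in[-1,1].
$$

It outputs the values of $p_u$ at the bin centers $b_j=-1+(2j+1)/m$, $0\le j<m$, scaled to sum to $1$. We write $\vec b=(b_0,\dots,b_{m-1})$. The class of densities available to the head is

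$$
\mathcal P_N=\{p_u: u\in\mathbb C^{N+1}\setminus\{0\}\}.
$$

Let $f=f_x$ be the target density for an input $x$, extended with period $2$. Its Fourier coefficients, its truncation, and the discretized truncation are

$$
a_k=\frac12\int_{-1}^1f(z)e^{-i\pi kz}\,dz,\qquad
f_N(z)=\sum_{|k|\le N}a_ke^{i\pi kz},\qquad
y^{(N)}=\frac{f_N(\vec b)}{\sum_{j=0}^{m-1}f_N(b_j)}.
$$

In particular, $a_0=1/2$ and $a_{-k}=\overline{a_k}$.

## 3 Theoretical Analysis

### 3.1 Smoothness: The Score and Its Closed Form

We use the score of Gillman et al. (2025, Definitions 3.2 and A.1). Larger values mean less smooth vectors.

**Definition 3.1 (Smoothness).** For each integer $\sigma\ge1$, let $g_\sigma(\ell)$ be proportional to $e^{-\ell^2/2\sigma^2}$ on the integers $|\ell|<m$, with total mass $1$. Put $\alpha_\sigma=6/(\pi^2\sigma^2)$, so that $\sum_\sigma\alpha_\sigma=1$. For $y\in\mathbb R^m$, indexed modulo $m$, set

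$$
(g_\sigma*y)_j=\sum_{|\ell|<m}g_\sigma(\ell)\,y_{j-\ell},\qquad
s(y)=\sum_{\sigma=1}^\infty\alpha_\sigma\|y-g_\sigma*y\|_2 .
$$

We will show that for $N<m/2$ the score $s(y^{(N)})$ equals

$$
S(N):=\sqrt{\frac8m}\,\sum_{\sigma=1}^\infty\alpha_\sigma\sqrt{E_\sigma(N)},
\tag{3.1}
$$

where

$$
E_\sigma(N):=\sum_{k=1}^N|a_k|^2w_\sigma(k),\qquad
w_\sigma(k):=\Bigg(\sum_{|\ell|<m}g_\sigma(\ell)\Big(1-\cos\frac{2\pi k\ell}{m}\Big)\Bigg)^2 .
$$

The function $S(N)$ is defined for every $N\ge1$. By Parseval's identity, it is the score of $\frac2m f_N$ with mean squares over the bin centers replaced by mean squares over $[-1,1]$.

### 3.2 The Scaling Law

Throughout, $m\ge3$. Unless stated otherwise, constants may depend on $m$, $f$ and $t$, but not on $N$ or $\sigma$.

**Theorem 3.2 (Scaling law of Gillman et al., with explicit constants).**

1. **(More frequencies give more densities.)** We have $\mathcal P_N\subsetneq\mathcal P_{N+1}$ for every $N$. Every continuous periodic density is a uniform limit of members of $\bigcup_N\mathcal P_N$.

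2. **(More frequencies give less smoothness.)** Suppose that the coefficients $a_k$ decay on the order of $1/k^t$, where $t\ge2$. On the range $1\le N<m/2$, the score $s(y^{(N)})$ is nondecreasing, and it increases strictly from $N-1$ to $N$ whenever $a_N\ne0$. There are $C_1,C_2>0$ such that, on this range,
$$
s(y^{(N)})=S(N)=C_1-\frac{C_2}{N^{2t-1}}+O(1/N^{2t}).
\tag{3.2}
$$
Moreover, if the decay has the form
$$
|a_k|=Bk^{-t}+O(k^{-t-1}),\qquad B>0,
\tag{3.3}
$$
then the expansion of $S(N)$ holds for all $N\ge1$, with the constants given in (A.2).

Two points about the statement need comment.

**The decay hypothesis:** The original statement does not define "on the order of", and its proof substitutes $|a_k|=B/k^t$. Condition (3.3) includes that case. Our proof of (3.2) also covers the readings $|a_k|\asymp k^{-t}$ and $|a_k|=O(k^{-t})$.

**The role of $m$:** The original proof holds $m$ fixed, explicitly so in the proof of its Lemma A.3, and its constants depend on $m$. The range $N<m/2$ is then finite, so on that range alone a large enough error constant would absorb any choice of $C_1$ and $C_2$. This is why we prove the exact formula, the monotonicity, and the expansion for all $N$. The last of these determines $C_1$ and $C_2$ uniquely. One might instead ask for an error constant independent of $m$, but Proposition 4.1 shows that none exists.

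Appendix A contains the complete proof of Theorem 3.2.

## 4 Toy Examples

### 4.1 A Truncation That Is Not a Density

The density $f(z)=(1+\cos\pi z)^2/3$ has truncation $f_1(z)=\frac12+\frac23\cos\pi z$, which is negative near $z=\pm1$. So a truncation of a density need not lie in $\mathcal P_N$. For this reason we defined $s$ on all of $\mathbb R^m$, and we prove Claim 1 by approximating $\sqrt f$.

### 4.2 Can the Error Be Uniform in the Number of Bins?

Take $t\ge2$ and

$$
f(z)=\frac12+\frac14\sum_{k\ge1}\frac{\cos\pi kz}{k^t}.
$$

Here $a_k=k^{-t}/8$ for $k\geq 1$. Since $\sum k^{-t}<2$, this density and all its truncations are positive. Even for this target, and even if $C_1$ and $C_2$ are chosen afresh for each $m$, the error constant is unbounded.

**Proposition 4.1.** Fix this $f$ and an integer $N_0\ge1$. There is $c=c(t,N_0)>0$ such that the following holds for every sufficiently large $m$ divisible by $4$. If real numbers $C_1,C_2,K$ satisfy

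$$
\big|s(y^{(N)})-C_1+C_2N^{1-2t}\big|\le KN^{-2t}\qquad\text{for all }N_0\le N<m/2,
$$

then $K\ge cm$.

The proof is in Appendix B.

## 5 Related Work

**The original proof:** The theorem and the score are due to Gillman et al. (2025), whose argument is the only earlier one we know. We keep three of its ideas: Plancherel's identity, an estimate for the tail of $\sum k^{-2t}$, and the linearization of a square root. We dispense with the continuous kernel, Euler–Maclaurin summation, mollification, the re-expansion with period $4$, and all decay estimates for the kernel's Fourier coefficients.

Our constants also differ from theirs. The main term in their Lemma A.5 retains a contribution from $a_0$. The exact formula shows that $a_0$ contributes nothing, because the blur fixes constant vectors.

**Fourier densities:** The parametrization $p_u$ comes from De la Fuente et al. (2024). Squared moduli of trigonometric polynomials were used as circular densities by Fernández-Durán (2004), and the identity writing $p_u$ in that form appears in De la Fuente et al. (2025, Appendix A). The latter paper also reproves the normalization of the samples, which is Lemma A.6 of Gillman et al. We derive both facts where we need them.

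**Circulant matrices:** The diagonalization of cyclic convolution by Fourier modes is classical; see Gray (2006). Our simplification consists of applying it to the discrete Gaussian itself.

## 6 Conclusion

For $N<m/2$, the smoothness score is a weighted sum of square roots of partial sums of nonnegative series. Both monotonicity and the scaling law follow from this description. The exact formula holds for every $m$, so it can also be used when $m$ and $N$ grow together, where the two-term law has no uniform error bound.

## Appendix A: Proof of the Scaling Law, Theorem 3.2

### A.1 Definitions

The weight $w_\sigma$ is even and $m$-periodic, takes values in $[0,4]$, and vanishes at $0$. Denote its mean over a period by $\mu_\sigma$, and put $E_\sigma=\sum_{k\ge1}|a_k|^2w_\sigma(k)$.

We have $g_\sigma(1)\ge e^{-1/2}/(2m-1)>1/(4m)$. Keeping only the terms $\ell=\pm1$ in the definition of $w_\sigma$ therefore gives, for every $\sigma$,

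$$
w_\sigma(k)\ge\delta:=\Big(\frac{1-\cos(2\pi/m)}{2m}\Big)^2>0\qquad\text{whenever }m\nmid k.
\tag{A.1}
$$

### A.2 Overview of Proof

The first lemma evaluates the score. It needs no decay hypothesis.

**Lemma A.1 (Exact formula).** If $1\le N<m/2$, then $s(y^{(N)})=S(N)$.

The second says that, in the tail of the series, the periodic weight can be replaced by its mean.

**Lemma A.2 (Tail estimate).** If (3.3) holds, then uniformly for $\sigma\ge1$ and $N\ge1$,

$$
E_\sigma-E_\sigma(N)=\frac{B^2\mu_\sigma}{2t-1}\,N^{1-2t}+O(N^{-2t}).
$$

It then remains to take square roots and sum over $\sigma$.

### A.3 Proving Theorem 3.2 from the Lemmata

*Proof of Claim 2.* The identity $s(y^{(N)})=S(N)$ is Lemma A.1. The monotonicity statements follow from (3.1) and (A.1).

Assume first that (3.3) holds. Then $a_k\ne0$ for some $k\geq 1$ not divisible by $m$, so $E_\sigma\ge\delta|a_k|^2>0$ for all $\sigma$. Also $E_\sigma\le4\sum_{j\ge1}|a_j|^2<\infty$.

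Put $T=E_\sigma-E_\sigma(N)$ and $d=\sqrt{E_\sigma}-\sqrt{E_\sigma(N)}$. Then $2d\sqrt{E_\sigma}=T+d^2$ and $0\le d\le T/\sqrt{E_\sigma}$. Lemma A.2 gives $d^2=O(N^{2-4t})=O(N^{-2t})$, and hence

$$
\sqrt{E_\sigma(N)}=\sqrt{E_\sigma}-\frac{T+d^2}{2\sqrt{E_\sigma}}
=\sqrt{E_\sigma}-\frac{B^2\mu_\sigma}{2(2t-1)\sqrt{E_\sigma}}\,N^{1-2t}+O(N^{-2t}),
$$

uniformly in $\sigma$. Multiply by $\sqrt{8/m}\,\alpha_\sigma$ and sum over $\sigma$. This proves the expansion of $S(N)$ for all $N\ge1$, with

$$
C_1=\sqrt{\frac8m}\sum_{\sigma\ge1}\alpha_\sigma\sqrt{E_\sigma},\qquad
C_2=\sqrt{\frac2m}\,\frac{B^2}{2t-1}\sum_{\sigma\ge1}\frac{\alpha_\sigma\mu_\sigma}{\sqrt{E_\sigma}}.
\tag{A.2}
$$

Both constants are finite and positive, by the bounds on $E_\sigma$ and because $0<\mu_\sigma\le4$.

If (3.3) fails, replace $a_k$ by $k^{-t}$ for $k\ge m/2$. This leaves $S(N)$ unchanged for $N<m/2$, and the new sequence satisfies (3.3). The expansion of $S$ used no other property of the sequence, so (3.2) follows in this case too. ∎

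*Proof of Claim 1.* Let $q_u(z)=\sum_{\ell=0}^Nu_\ell e^{-i\pi\ell z}$. Expanding the square gives $|q_u|^2=2c_0p_u$, so

$$
p_u=|q_u|^2\Big/\int_{-1}^1|q_u|^2 .
$$

Appending a zero to $u$ does not change $p_u$, so $\mathcal P_N\subseteq\mathcal P_{N+1}$. The vector $(1,0,\dots,0,1)\in\mathbb C^{N+2}$ gives the density $\frac12+\frac12\cos((N+1)\pi z)$. This has degree $N+1$, so it is not in $\mathcal P_N$.

Now let $f$ be a continuous periodic density. Weierstrass's theorem says that every continuous periodic function is a uniform limit of trigonometric polynomials. Choose such polynomials $r_h\to\sqrt f$, with $r_h$ of degree at most $h$. Then $e^{-i\pi hz}r_h(z)=q_u(z)$ for some $u\in\mathbb C^{2h+1}$. So, for large $h$, the density $|r_h|^2/\int_{-1}^1|r_h|^2$ lies in $\mathcal P_{2h}$, and these densities converge uniformly to $f$. ∎

### A.4 Proving the Lemmata

*Proof of Lemma A.1.* Let $v_k=(e^{i\pi kb_j})_{0\le j<m}$. Shifting $j$ cyclically to $j-\ell$ multiplies $v_k$ by $e^{-2\pi ik\ell/m}$. Since $g_\sigma$ is even and has mass $1$, it follows that

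$$
v_k-g_\sigma*v_k=\sqrt{w_\sigma(k)}\;v_k .
$$

We have $\|v_k\|_2^2=m$, and summing a geometric series gives $\langle v_k,v_{k'}\rangle=0$ for $0<|k-k'|<m$. As $2N<m$, the vectors $v_{-N},\dots,v_N$ are orthogonal.

In particular, the entries of $f_N(\vec b)=\sum_{|k|\le N}a_kv_k$ sum to $\langle f_N(\vec b),v_0\rangle=ma_0=m/2$. Thus $y^{(N)}=\frac2m\sum_{|k|\le N}a_kv_k$, and Pythagoras gives

$$
\|y^{(N)}-g_\sigma*y^{(N)}\|_2^2=\frac4m\sum_{|k|\le N}|a_k|^2w_\sigma(k)=\frac8mE_\sigma(N).
$$

Take square roots and sum against $\alpha_\sigma$. ∎

*Proof of Lemma A.2.* Replacing $|a_k|^2$ by $B^2k^{-2t}$ in $\sum_{k>N}|a_k|^2w_\sigma(k)$ costs $O(\sum_{k>N}k^{-2t-1})=O(N^{-2t})$.

Fix a residue $r$ modulo $m$, and let $k_0$ be its representative in $(N,N+m]$. Consider the two quantities

$$
\sum_{\substack{k>N\\ k\equiv r\ (\mathrm{mod}\ m)}}k^{-2t}
\qquad\text{and}\qquad
\frac1m\int_N^\infty z^{-2t}\,dz=\frac{N^{1-2t}}{m(2t-1)}.
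$$

Each exceeds $\frac1m\int_{k_0}^\infty z^{-2t}\,dz$ by an amount in $[0,N^{-2t}]$: the first by the integral test, and the second because $k_0-N\le m$. So they differ by at most $N^{-2t}$. Multiply by $B^2w_\sigma(r)\le4B^2$ and sum over the $m$ residues. ∎

## Appendix B: Additional Details, Toy Examples

*Proof of Proposition 4.1.* In this proof, implied constants depend only on $t$ and $N_0$. Assume $m/4>N_0$. By Lemma A.1 we may work with $S$. Put

$$
D(N)=N^{2t}\big(S(N)-S(N-1)\big).
$$

We bound $D(m/4)$ from both sides.

**Upper bound:** For $N_0<N<m/2$, subtracting the assumed estimates at $N$ and $N-1$ gives

$$
D(N)=\theta_NC_2+O(K),\qquad \theta_N=N^{2t}\big((N-1)^{1-2t}-N^{1-2t}\big).
$$

By the mean value theorem, $2t-1\le\theta_N\le(2t-1)4^t$. Since $w_\sigma\le4$, formula (3.1) gives $S(N)=O(1)$, so $D(N_0+1)=O(1)$. Hence $C_2=O(K+1)$, and therefore $D(m/4)=O(K+1)$.

**Lower bound:** The normalizing sum of $g_1$ lies between $1$ and $\sum_{\ell\in\mathbb Z}e^{-\ell^2/2}<3$. The terms $\ell=\pm1$ thus give $w_1(m/4)\ge(2e^{-1/2}/3)^2>1/9$. The inequality $1-\cos\theta\le\theta^2/2$ gives $w_1(k)=O(k^4/m^4)$. As $t\ge2$,

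$$
E_1(m/4)=O\Big(m^{-4}\sum_{k=1}^{m/4}k^{4-2t}\Big)=O(m^{-3}).
$$

Every term of (3.1) is nondecreasing in $N$, so we may keep only $\sigma=1$. Using $N^{2t}a_N^2=1/64$, we obtain

$$
D(m/4)\ge\sqrt{\frac8m}\;\alpha_1\,\frac{w_1(m/4)/64}{2\sqrt{E_1(m/4)}}\ge c'm
$$

for some $c'>0$ independent of $m$.

Together the two bounds give $m=O(K+1)$, so $K\ge cm$ for all large $m$. ∎
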